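\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}

\title{A One-Lemma Proof of the Simultaneous Logarithmic Approximation for the Optimal Decision Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \textsc{Optimal Decision Tree} problem, one of $n$ hypotheses must be identified using tests with arbitrary costs and any number of responses. Szyfelbein recently gave a simplified polynomial-time construction of a single tree that is within a factor $3.65\log_2 n$ of the best worst-case cost and $7.3\log_2 n$ of the best average-case cost.

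We give a much shorter proof, with the smaller factors $H_{n-1}\le\log_2 n$ and $2H_{n-1}$, where $H_k$ is the $k$-th harmonic number. The algorithm is the classical greedy rule. The analysis consists of one counting lemma and a harmonic sum, and it uses no auxiliary problem and no outside result. Separately, we adapt the argument to obtain a $(4+o(1))\ln n$-approximation of the average-case cost under arbitrary probabilities.
\end{abstract}

\section{Introduction}

The \textsc{Optimal Decision Tree} (ODT) problem is the basic model of identification by adaptive testing. One of $n$ known hypotheses is hidden, and we pay for tests until their responses single it out. A strategy is judged by its largest cost or by its average cost over the hypotheses. Cicalese, Laber and Saettler~\cite{CLS} showed that one tree can approximate both optima within $O(\log n)$. For the unweighted average, Szyfelbein~\cite{Szy} gave a simpler proof, with factors $3.65\log_2 n$ and $7.3\log_2 n$. That proof buys tests in batches by solving a \textsc{Separating Subfamily} problem. It relies on the $(1-1/e)$-approximation for budgeted \textsc{Maximum Coverage}, a binary search over budgets, two estimates on cuts of a clique, and an induction for each criterion.

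We show that these ingredients can all be dropped. It suffices to take one test at a time, the one with the lowest price $\rho$ per hypothesis that it is sure to eliminate. The analysis rests on one observation: in \emph{any} decision tree, the $s$ current candidates cost at least
\[
0,\ \rho,\ 2\rho,\ \dots,\ (s-1)\rho
\]
to identify, in some order. The last term of this progression gives the worst-case guarantee. Its mean is half the last term, and gives the average-case guarantee.

The whole proof is in Section~\ref{sec:alg}, and Section~\ref{sec:together} compares the constants. Section~\ref{sec:weights} is not needed for the main theorem. It answers the question of~\cite{Szy} whether a similarly simple argument handles arbitrary probabilities.

\subsection{Related Work}

\paragraph*{Worst-Case Cost}
The greedy rule and its worst-case analysis are not new. See Arkin et al.~\cite{AMMRS} for binary tests of unit cost and Hanneke~\cite{Han} for general tests. Sabato, Sarwate and Srebro~\cite{SSS} prove the ratio $1+\ln(n-1)$ with response-dependent costs. The accounting by prices and harmonic sums is that of greedy \textsc{Set Cover}~\cite{Chv}. Our contribution is that the same argument, read at every step of the adversary's path instead of only at its end, also settles the average case.

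\paragraph*{Average-Case Cost}
Chakaravarthy et al.~\cite{CPRS} proved the ratio $4\log_2 n$ for the same rule with unit costs. Adler and Heeringa~\cite{AH} gave a short proof of the ratio $1+\ln n$ for binary tests.

The closest analysis to ours is that of Dasgupta~\cite{Das}, extended to general tests by Guillory and Bilmes~\cite{GB}, whose ratio is $12\ln n$ for uniform probabilities. We take from them the idea of charging a greedy test to the optimal tree's mean cost over the current candidates. To justify the charge, they prove that a quadratic measure of progress is monotone and then run an induction involving collision probabilities. Lemma~\ref{lem:walk} replaces both steps.

Al-Thani, Cui and Nagarajan~\cite{ACN} obtain about $4\ln n$ for uniform probabilities, and Zhuo and Nagarajan~\cite{ZN} obtain $8(1+\ln n)$ for arbitrary ones, simplifying~\cite{GNR,NKN}. Both proofs compare the non-completion probabilities of two strategies through a double integral over time.

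\paragraph*{Simultaneous Guarantees}
Besides using~\cite{CLS,Szy}, one can analyze a separate tree for each criterion and then merge the two trees~\cite{SLC}. Our proof is only a few lines longer than the worst-case analysis alone. The path in Lemma~\ref{lem:walk}, which follows the largest responses, is a standard device, and versions of it appear in~\cite{CLS,ZN,Szy}.

\section{Problem Setup}

We use the notation of~\cite{Szy}. An instance $\cI=(\cH,\cT,c)$ consists of a set $\cH$ of $n$ \emph{hypotheses}, a set $\cT$ of \emph{tests}, and costs $c\colon\cT\to\mathbb{N}$. A test is a partition of $\cH$ whose parts are called \emph{responses}. Performing it reveals the response containing the hidden hypothesis, and \emph{eliminates} the hypotheses outside that response. Any two hypotheses lie in different responses of some test.

A \emph{decision tree} $D$ has tests at its internal nodes and their responses on the outgoing edges. Each hypothesis $h$ follows the responses containing it from the root to a leaf, and different hypotheses must reach different leaves. Let $\cost(D,h)$ be the total cost of the tests on this path. The \emph{worst-case} and (unnormalized) \emph{average-case} costs are
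\[
\cost^W(D)=\max_{h\in\cH}\cost(D,h)
\qquad\text{and}\qquad
\cost^A(D)=\sum_{h\in\cH}\cost(D,h).
\]
Their minima over all decision trees are $\OPT^W(\cI)$ and $\OPT^A(\cI)$. We write $H_k=\sum_{j=1}^k 1/j$.

\section{The algorithm}\label{sec:alg}

For a set $S\subseteq\cH$ of candidates, the \emph{gain} of a test $t$ is the number of candidates that it is sure to eliminate:
\[
g_S(t)=\min_{P\in t}|S\setminus P|.
\]
Starting from $S=\cH$, proceed as follows.
\begin{enumerate}
\item If $|S|=1$, stop.
\item Among the tests of positive gain, choose a test $t_S$ minimizing $c(t)/g_S(t)$. Call this minimum $\rho_S$.
\item Perform $t_S$, observe the response $P$, and recurse on $S\cap P$.
\end{enumerate}
A test has positive gain exactly when it splits $S$, so Step~2 is always possible. Following all possible responses gives a decision tree $D$ with at most $n-1$ internal nodes, built in polynomial time. We name each node of $D$ by its candidate set. Sums over $S$ range over the internal nodes.

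\begin{theorem}\label{thm:main}
For every instance $\cI$, the greedy tree $D$ satisfies
\[
\cost^W(D)\le H_{n-1}\cdot\OPT^W(\cI)
\qquad\text{and}\qquad
\cost^A(D)\le 2H_{n-1}\cdot\OPT^A(\cI).
\]
\end{theorem}

\begin{proof}
Let $D^*$ be any decision tree and write $x(h)=\cost(D^*,h)$. Consider an internal node $S$ of $D$, and let $s=|S|$.

\begin{lemma}\label{lem:walk}
The members of $S$ can be listed as $h_1,\dots,h_s$ so that $x(h_k)\ge(k-1)\rho_S$ for all $k$.
\end{lemma}

\begin{proof}
Walk down $D^*$ from the root, always taking a response that eliminates the fewest surviving members of $S$. Some member survives every step, and only one can reach the leaf. List the members in order of elimination, breaking ties arbitrarily and putting the final survivor last.

A test $t$ on the walk eliminates at most $g_S(t)$ survivors, because one of its responses excludes only that many members of the whole set $S$. Since $c(t)\ge\rho_S\,g_S(t)$, the walk pays at least $\rho_S$ per eliminated member. The path of $h_k$ in $D^*$ contains every test that the walk reaches with $h_k$ still surviving, and these tests eliminate $h_1,\dots,h_{k-1}$.
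\end{proof}

By the lemma, the maximum of $x$ on $S$ is at least $(s-1)\rho_S$, and its mean on $S$ is at least $(s-1)\rho_S/2$. Put $\delta_S=g_S(t_S)/(s-1)$, so that $c(t_S)=\delta_S\cdot(s-1)\rho_S$. Then
\begin{equation}\label{eq:local}
c(t_S)\le\delta_S\cdot\cost^W(D^*)
\qquad\text{and}\qquad
|S|\cdot c(t_S)\le 2\delta_S\sum_{h\in S}x(h).
\end{equation}
If a child of $S$ has size $s'$, then $\delta_S\le\frac{s-s'}{s-1}\le H_{s-1}-H_{s'-1}$. This telescopes along the path of any hypothesis $h$ in $D$, giving
\begin{equation}\label{eq:harmonic}
\sum_{S\ni h}\delta_S\le H_{n-1}.
\end{equation}
Therefore
\begin{align*}
\cost^W(D)&=\max_{h}\sum_{S\ni h}c(t_S)
\le\cost^W(D^*)\cdot\max_h\sum_{S\ni h}\delta_S
\le H_{n-1}\cdot\cost^W(D^*),\\
\cost^A(D)&=\sum_S|S|\cdot c(t_S)
\le 2\sum_{h}x(h)\sum_{S\ni h}\delta_S
\le 2H_{n-1}\cdot\cost^A(D^*),
\end{align*}
where in each line the first inequality is~\eqref{eq:local} and the second is~\eqref{eq:harmonic}. As $D^*$ was arbitrary, both claims follow.
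\end{proof}

\section{Putting Things Together}\label{sec:together}

Bernoulli's inequality $(1+1/j)^j\ge2$ says that $1/j\le\log_2(j+1)-\log_2 j$. Summing gives $H_{n-1}\le\log_2 n$. Hence Theorem~\ref{thm:main} yields the main result of~\cite[Corollary~7]{Szy}, with $1$ and $2$ in place of $3.65$ and $7.3$.

\begin{corollary}
For every instance $\cI$, one can construct in polynomial time a decision tree $D$ with
\[
\cost^W(D)\le\log_2 n\cdot\OPT^W(\cI)
\qquad\text{and}\qquad
\cost^A(D)\le2\log_2 n\cdot\OPT^A(\cI).
\]
\end{corollary}

The general reduction in~\cite[Theorem~1]{Szy} gives the factors $\alpha\log_{2/\beta}n$ and $2\alpha\log_{2/\beta}n$ from an $(\alpha,\beta)$-approximation for \textsc{Separating Subfamily}, where $\alpha\ge1$ and $1\le\beta<2$. The greedy tree meets these bounds for all such $\alpha$ and $\beta$, including the case $\alpha=\beta=1$ of an exact oracle.

\section{An Extension: Arbitrary Probabilities}\label{sec:weights}

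Now give each hypothesis a positive integer weight $w(h)$, and write $w(X)=\sum_{h\in X}w(h)$. The objective is $\cost^A_w(D)=\sum_h w(h)\,\cost(D,h)$, with optimum $\OPT^A_w(\cI)$. We run the same algorithm with the gain redefined as
\[
g_S(t)=\min_{P\in t}\mu_S(S\setminus P),
\qquad\text{where}\qquad
\mu_S(X)=\frac{|X|}{|S|-1}+\frac{w(X)}{w(S)},
\]
and call the resulting tree $D_w$. Adding a counting term to a probability term follows Navidi, Kambadur and Nagarajan~\cite{NKN}. The treatment of very light hypotheses below is in the spirit of the rounding in~\cite{KPB}, although it occurs only in the analysis.

\begin{theorem}\label{thm:weights}
For every $\varepsilon\in(0,1)$,
\[
\cost^A_w(D_w)\le\frac{2}{(1-\varepsilon)^2}\Bigl(H_{n-1}+\ln\frac n\varepsilon\Bigr)\cdot\OPT^A_w(\cI).
\]
In particular, taking $\varepsilon=1/\ln n$ for $n\ge3$ gives the ratio $(4+o(1))\ln n$.
\end{theorem}

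\begin{proof}
Let $D^*$ be optimal, write $x(h)=\cost(D^*,h)$, and consider an internal node $S$ of $D_w$ of size $s$. Repeat the walk of Lemma~\ref{lem:walk}, now minimizing at each step the $\mu_S$-measure of the eliminated survivors. Let $h_1,\dots,h_s$ be the resulting list. A test $t$ eliminates measure at most $g_S(t)$, so the walk pays at least $\rho_S$ per unit of measure.

For $k<s$, the tests reached with $h_k$ still surviving eliminate $h_1,\dots,h_k$. For $k=s$, they eliminate $s-1$ members, whose measure is at least $1$. In both cases,
\[
x(h_k)\ge\rho_S\cdot\frac{w(h_1)+\dots+w(h_k)}{w(S)}.
\]
Let $A_S=\{h\in S: w(h)\ge\varepsilon\,w(S)/n\}$, so that $w(A_S)\ge(1-\varepsilon)\,w(S)$. Then
\[
\sum_{h\in A_S}w(h)\,x(h)
\ge\frac{\rho_S}{w(S)}\sum_{\substack{j\le k\\ h_j,h_k\in A_S}}w(h_j)\,w(h_k)
\ge\frac{\rho_S\,w(A_S)^2}{2w(S)}
\ge\frac{(1-\varepsilon)^2}{2}\,\rho_S\,w(S).
\]
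Multiplying by $g_S(t_S)$ and summing over $S$ gives
\[
\cost^A_w(D_w)=\sum_S w(S)\,\rho_S\,g_S(t_S)
\le\frac{2}{(1-\varepsilon)^2}\sum_h w(h)\,x(h)\sum_{S:\,h\in A_S}g_S(t_S).
\]
It remains to bound the inner sum for a fixed $h$. It ranges over the final segment of the path of $h$ in $D_w$ on which $w(S)\le n\,w(h)/\varepsilon$. If $S'$ is the child of $S$ containing $h$, then
\[
g_S(t_S)\le\mu_S(S\setminus S')\le\bigl(H_{|S|-1}-H_{|S'|-1}\bigr)+\ln\frac{w(S)}{w(S')},
\]
where the second inequality uses $1-z\le\ln(1/z)$. Over the segment, this telescopes to at most $H_{n-1}+\ln(n/\varepsilon)$.
\end{proof}

\section{Conclusions}

A single walk in the optimal tree shows that the classical greedy rule is simultaneously an $H_{n-1}$-approximation of the worst-case cost and a $2H_{n-1}$-approximation of the average-case cost. The application to \textsc{Adaptive Set Cover} in~\cite{Szy} uses its ODT algorithm as a black box, so the greedy tree can replace that algorithm there too.

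For arbitrary probabilities, Theorem~\ref{thm:weights} lowers the leading constant of~\cite{ZN} from $8$ to $4$. It concerns the average case only, and we claim no worst-case bound for $D_w$. We also do not know whether the factor $2$ in Theorem~\ref{thm:main} is necessary for the greedy rule.

\end{document}
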